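\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.00in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}

\begin{document}

\title{A Short Proof of an Impossibility Theorem on Pareto Efficiency and Bayesian Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Kikuchi and Koriyama on social choice without transfers. If the agents' payoffs have an almost everywhere positive joint density on the unit cube, then every ex ante Pareto efficient and Bayesian incentive compatible social choice function is dictatorial. The converse holds up to a change on a null set. The numbers of agents and alternatives are finite but arbitrary, and types may be correlated. The proof rests on one deviation: an agent doubles her report whenever she can. Two examples show that the change on a null set can be necessary, and that with three or more agents it is not enough for the density to give positive probability to every nonempty open set.
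\end{abstract}

\section{Introduction}

Suppose that agents with privately known cardinal payoffs must choose among finitely many alternatives and cannot use money. The impossibility theorem of \citet{KK2023} says that, when the payoffs have a joint density with full support, only dictatorships are both ex ante Pareto efficient and Bayesian incentive compatible. This paper gives a simpler proof, which likewise allows any number of agents and alternatives and assumes neither independence nor symmetry.

The first step is standard: an efficient rule maximizes a weighted sum of the reported payoffs. The simplification is in the second step. Under such a rule, an agent who doubles her report doubles her weight. This does not hurt her, whatever the others report. If she and one other agent both have positive weight, it sometimes lets her win a disagreement that she would have lost. Incentive compatibility therefore leaves room for only one positive weight. The formal argument is one pair of inequalities and one explicit type profile. It compares outcomes profile by profile, so the agents' beliefs never appear.

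Two points in the original statement must be made precise. I take full support to mean that the density is positive almost everywhere. I also allow a dictatorship, which is defined only almost surely, to be changed on a null set before it is tested for incentive compatibility. Section \ref{sec:interp} shows that the statement is false if the first convention is replaced by full topological support, or if the second is dropped. It also shows that the same proof works under full topological support for rules that maximize a weighted sum at every profile, which are the rules that the original argument treats.

\subsection{Related literature}

The closest work is \citet{KK2023}. Theirs is the only earlier proof I know that allows both correlated types and any number of alternatives; all comparisons here refer to the arXiv version of March 2023. I follow their reduction to weighted utilitarian rules. They then select an agent with at most half of the total weight, and let her report 1 for her best alternative and 0 for her worst. Their Lemma 1 shows that this deviation is strictly profitable by expressing her interim payoff through winning probabilities and studying the conditional joint distribution of the others' score differences. Doubling needs no interim payoffs, conditional distributions, bound on the weight, or case distinction, and the comparison it gives is unaffected by ties. It also avoids a difficulty: extreme reports form a null set, on which efficiency does not determine the rule. On the other hand, their lemma gives a weak dominance result of independent interest, which I do not reprove.

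The idea that exaggeration drives the impossibility is not new. \citet{KK2022} use it for two alternatives, and the proof of their Theorem 1 examines profiles at which two agents disagree and the rest are nearly indifferent. I use a profile of that kind too. As reported by \citet{KK2023}, the impossibility was obtained for independent types by \citet[Theorem 8]{EMMS2020}, and in a model with two agents and three alternatives by \citet{BP2009}.

Rescaling a type is also a familiar device. With independent types, positive multiples of a type rank all reports alike, which limits the use that a rule can make of preference intensities (see, e.g., \citealp{AK2014}). That reasoning fails under correlation, since such types may hold different beliefs. I instead compare the two maximization problems that the rule solves before and after the rescaling. This is the usual revealed preference comparison, known from the law of supply \citep[Section 5.C]{MWG1995} and from monotonicity in mechanism design \citep{Rochet1987}. The contribution here is to observe that, applied to a doubled report, it yields the whole impossibility.

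Finally, Example \ref{ex:support} adapts the idea of nonexclusive information \citep{PS1986}: a unilateral lie is useless when the other agents' reports already determine the outcome.

\section{The impossibility theorem}

There are a finite set $I$ of $n\geq2$ agents and a finite set $X$ of $m\geq2$ alternatives. Agent $i$ privately observes her \textit{type}, a random vector $U_i=(U_i^x)_{x\in X}\in[0,1]^m$ listing her payoffs from the alternatives. Her payoff from a lottery $p\in\Delta(X)$ is the inner product $U_i\cdot p$. The unit vector $e^x\in\mathbb{R}^m$ also stands for the lottery that selects $x$ for sure. A lottery $p$ is \textit{optimal for} a vector $w\in\mathbb{R}^m$ if $w\cdot p=\max_x w^x$.

\begin{as}\label{as:dist}
The profile $U=(U_i)_{i\in I}$ has a density that is positive Lebesgue-almost everywhere on $[0,1]^{mn}$.
\end{as}

Equivalently, a Borel set of profiles has probability zero exactly when it has Lebesgue measure zero. The density need not be continuous, bounded, or bounded away from zero.

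A \textit{social choice function} (SCF) is a Borel map $f:[0,1]^{mn}\to\Delta(X)$. Write $\pi_i(f):=\mathbf{E}[U_i\cdot f(U)]$ and $\pi(f):=(\pi_i(f))_{i\in I}$. As in \citet{KK2023}, $f$ is called
\begin{itemize}
\item \textit{ex ante Pareto efficient} if no SCF $g$ satisfies $\pi(g)\geq\pi(f)$ coordinatewise with $\pi(g)\neq\pi(f)$;
\item \textit{Bayesian incentive compatible} if $\mathbf{E}[U_i\cdot f(\sigma_i(U_i),U_{-i})]\leq\pi_i(f)$ for every agent $i$ and every Borel map $\sigma_i:[0,1]^m\to[0,1]^m$;
\item \textit{dictatorial} if, for some agent $d$, the lottery $f(U)$ is almost surely optimal for $U_d$.
\end{itemize}

\begin{theorem}[Kikuchi and Koriyama]\label{thm:main}
Under Assumption \ref{as:dist}, every ex ante Pareto efficient and Bayesian incentive compatible SCF is dictatorial. Conversely, every dictatorial SCF is ex ante Pareto efficient and, after a change on a null set if necessary, Bayesian incentive compatible.
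\end{theorem}

\section{Proof of the theorem}

Efficiency supplies welfare weights (Proposition \ref{prop:eff}), and incentive compatibility allows only one of them to be positive (Proposition \ref{prop:bic}).

\bigskip

Call $f$ \textit{weighted utilitarian} if there are weights $\lambda_k\geq0$, summing to one, such that $f(U)$ is almost surely optimal for
\[
W:=\sum_{k\in I}\lambda_kU_k.
\]

\begin{prop}\label{prop:eff}
Every ex ante Pareto efficient SCF is weighted utilitarian.
\end{prop}

\begin{proof}
Let $f$ be efficient. The set of payoff vectors $\pi(g)$ is convex, because SCFs can be mixed, and it is disjoint from $\pi(f)+(0,\infty)^n$. The separating hyperplane theorem\footnote{If $A,B\subset\mathbb{R}^n$ are nonempty, convex and disjoint, then some $\lambda\neq0$ satisfies $\lambda\cdot\alpha\leq\lambda\cdot\beta$ for all $\alpha\in A$ and $\beta\in B$.} gives $\lambda\neq0$ such that
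\[
\lambda\cdot\pi(g)\leq\lambda\cdot\pi(f)+\lambda\cdot z\quad\text{for all SCFs $g$ and all $z\in(0,\infty)^n$.}
\]
Taking $g=f$ shows that $\lambda\geq0$, so we may normalize its sum to one. Now let $g(u)$ select the first maximizer of $\sum_k\lambda_ku_k$ in a fixed ordering of $X$, and let $z\to0$. This gives $\mathbf{E}[\max_xW^x]\leq\mathbf{E}[W\cdot f(U)]$. Since $W\cdot f(U)\leq\max_xW^x$ always, the two are almost surely equal.
\end{proof}

\begin{prop}\label{prop:bic}
Under Assumption \ref{as:dist}, a weighted utilitarian SCF $f$ that gives positive weights to two distinct agents $i$ and $j$ is not Bayesian incentive compatible.
\end{prop}

\begin{proof}
Let agent $i$ report $2U_i$ on the event $D:=\{U_i\in[0,1/2]^m\}$, and the truth otherwise. On $D$, the outcome changes from $p:=f(U)$ to $q:=f(2U_i,U_{-i})$.

\textit{She almost never loses.} By Assumption \ref{as:dist}, the set of profiles $u$ at which $f(u)$ is not optimal for $\sum_k\lambda_ku_k$ is Lebesgue null. So is its preimage under the invertible linear map $u\mapsto(2u_i,u_{-i})$. Hence, almost surely on $D$, the lottery $q$ is optimal for $W+\lambda_iU_i$ and the lottery $p$ is optimal for $W$. These two facts give, respectively, the two inequalities
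\begin{equation}\label{eq:gain}
\lambda_iU_i\cdot(q-p)\;\geq\;W\cdot(p-q)\;\geq\;0.
\end{equation}

\textit{She sometimes gains.} Take alternatives $a\neq b$. At the profile with $u_i=\frac13\lambda_je^a$, $u_j=\frac12\lambda_ie^b$ and all other types zero,
\[
W=\lambda_i\lambda_j\left(\tfrac13e^a+\tfrac12e^b\right),\qquad
W+\lambda_iU_i=\lambda_i\lambda_j\left(\tfrac23e^a+\tfrac12e^b\right).
\]
Thus $b$ is the unique maximizer of $W$, $a$ is the unique maximizer of $W+\lambda_iU_i$, and every coordinate of $U_i$ is below $1/2$. These strict inequalities persist on a neighborhood of the profile in $[0,1]^{mn}$, which has positive probability. Almost surely on that neighborhood, $p=e^b$ and $q=e^a$, so the middle term of (\ref{eq:gain}) is $W^b-W^a>0$.

The deviation therefore strictly raises her expected payoff.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the two propositions, an efficient and incentive compatible SCF is weighted utilitarian with a single positive weight. That is, it is dictatorial.

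Conversely, let $d$ be a dictator for $f$. Since $U$ has a density, $d$ almost surely has a unique best alternative. Any SCF $g$ with $\pi_d(g)\geq\pi_d(f)=\mathbf{E}[\max_xU_d^x]$ must select that alternative almost surely. Then $g(U)=f(U)$ almost surely and $\pi(g)=\pi(f)$, so $f$ is efficient. On the null set where $f(u)$ is not optimal for $u_d$, redefine $f$ to select the first maximizer of $u_d$. Now $d$ cannot improve on the truth, and almost surely no other agent can affect the outcome by any report. The resulting SCF is Bayesian incentive compatible.
\end{proof}

\section{Interpretation of the theorem in terms of null sets}\label{sec:interp}

The proof is complete, and this section only explains the wording of the statement. Efficiency and dictatorship ignore events of probability zero. Incentive compatibility does not, because a false report can lead into such an event.

\citet{KK2023} state the converse without a change on a null set. Some such proviso is needed, whatever the numbers of agents and alternatives.

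\begin{ex}\label{ex:null}
Let Assumption \ref{as:dist} hold and fix $a\in X$. Let $f$ select $a$ if agent 2 reports exactly $e^a$, and the first maximizer of $u_1$ otherwise. Agent 1 is a dictator, since $\mathbf{P}\{U_2=e^a\}=0$. Let agent 2 report $e^a$ whenever $a$ is best for her, and the truth otherwise. She never loses. She gains when $a$ is her unique best alternative and is not best for agent 1, which happens with positive probability. So $f$ is not Bayesian incentive compatible.
\end{ex}

Their assumption on $U$ is absolute continuity together with full support. Their proof uses full support of the conditional distributions given an agent's type, which holds for almost every type under Assumption \ref{as:dist}. One could also read the assumption as requiring, besides a density, only \textit{full topological support}: every nonempty relatively open subset of $[0,1]^{mn}$ has positive probability. On that reading, the impossibility fails for every $n\geq3$ and $m\geq2$.

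\begin{ex}\label{ex:support}
Let $n\geq3$. Consider the nonempty open boxes in $(0,1)^{mn}$, with rational corners, throughout which $\sum_iu_i$ has the same unique maximizer. Enumerate them as $B_k=\prod_{i\in I}B_{ki}$, $k\geq1$, and call the maximizer $x_k$. Since ties lie in finitely many hyperplanes, every nonempty relatively open set of profiles contains some $B_k$.

Recursively in $k$, choose for each $i$ a compact, nowhere dense set of positive Lebesgue measure
\[
C_{ki}\subset B_{ki}\setminus\bigcup_{l<k}C_{li}.
\]
This is possible because the set on the right is open and nonempty, and so contains a product of Cantor sets of positive measure. Draw $k$ with probability $2^{-k}$, and then draw $U$ uniformly from $\prod_iC_{ki}$. The distribution of $U$ has a density and full topological support.

Let $f(u)$ select $x_k$ if $u_i\in C_{ki}$ for more than half of the agents, and a fixed alternative if there is no such $k$. For each $i$ the sets $C_{ki}$ are disjoint, so at most one $k$ qualifies and $f$ is a well-defined SCF. Since $n-1>n/2$, no unilateral deviation from a profile in $\prod_iC_{ki}$ changes the outcome. Hence $f$ is Bayesian incentive compatible. It almost surely maximizes the sum of all payoffs, so it is ex ante Pareto efficient.

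Yet no agent $i$ is a dictator. Take $j\neq i$ and $a\neq b$, and consider the profile with $u_i=\frac13e^a$, $u_j=\frac12e^b$ and all other types zero. On a small neighborhood of it, which has positive probability, $f$ almost surely selects $b$ although $i$ strictly prefers $a$.
\end{ex}

Both examples use rules that stop maximizing after a false report. Call $f$ \textit{exactly weighted utilitarian} if, for some weights, $f(u)$ is optimal for $\sum_k\lambda_ku_k$ at every profile $u$. The payoff formula (4) of \citet{KK2023} treats the rule in this way. For such rules the proof above needs only the weaker reading.

\begin{cor}\label{cor:exact}
Replace Assumption \ref{as:dist} by full topological support. Every ex ante Pareto efficient SCF agrees almost surely with an exactly weighted utilitarian one. An exactly weighted utilitarian SCF is Bayesian incentive compatible only if a single agent has all the weight. If $U$ also has a density, this condition is sufficient for both incentive compatibility and efficiency.
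\end{cor}

\begin{proof}
Proposition \ref{prop:eff} uses no assumption on the distribution, and on its exceptional set we may redefine the SCF to select the first maximizer of the weighted sum. For an exact rule, the exceptional set in the proof of Proposition \ref{prop:bic} is empty, so that proof needs only that one neighborhood has positive probability. The proof of the converse in Theorem \ref{thm:main} uses only the existence of a density, and for an exact rule there is nothing to redefine.
\end{proof}

\section{Conclusion}

Under an almost everywhere positive density, the impossibility theorem of \citet{KK2023} follows from a separating hyperplane and a doubled report. Correlation causes no difficulty, because the deviation is weakly profitable at almost every profile and not merely on average. For rules that maximize a weighted sum at every profile, the same argument shows that incentive compatibility forces dictatorship under any distribution with full topological support, even one with atoms.

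Example \ref{ex:support} needs three agents. This paper does not decide whether, with two agents, a density with full topological support suffices for the impossibility among all SCFs.

\end{document}
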